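\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\ud}{u^\dagger}
\newcommand{\hW}{\widehat W}
\newcommand{\hL}{\widehat L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Self-trained regularization]{Self-trained regularization for nonlinear inverse problems: a noise-doubling threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weissmann, Chada, Schillings and Tong proposed to learn the regularization parameter of ensemble Kalman inversion from data that the method generates itself, treating its current reconstruction as the truth. We determine when the loss on such data controls overfitting in nonlinear problems. The forward map and the regularizer are arbitrary, the noise is dominated by a known Gaussian law, and all optimization problems are solved globally. Suppose that the simulated noise is inflated by a factor $s>2$, and that the number of training samples exceeds a constant depending only on $s$. Then, with high probability, the training loss bounds the overfitting of all reconstructions simultaneously, with constants independent of the problem and its dimension. For every $s<2$ this is false. The bound yields a parameter choice that matches supervised bilevel learning at any noise inflation $s'>s$, up to a constant factor and an additive confidence term. For this rule no $s'<2$ is attainable. We extend the method to learning the regularizer from an arbitrary family, and apply it to convex regularization and to Darcy flow.
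\end{abstract}

\maketitle

\section{Introduction}

An inverse problem asks for an unknown $\ud$ in a set $X$, given measurements
\begin{equation}\label{eq:inv}
y=G(\ud)+\eta .
\end{equation}
Here $G:X\to\R^K$ is the forward map and $\eta$ is random noise, whose size is described by a known positive definite matrix $\Gamma$. The classical reconstruction is a minimizer $u_\lambda$ of the Tikhonov functional
\begin{equation}\label{eq:tik}
\cI_\lambda(u;y)=\tfrac12\|y-G(u)\|^2+\lambda S(u),
\end{equation}
with a regularizer $S:X\to[0,\infty)$ and a parameter $\lambda>0$. Throughout, $\ip{z}{z'}=z^\top\Gamma^{-1}z'$ and $\|z\|^2=\ip zz$. Common regularizers are squared norms, $\ell_p$ penalties, total variation, and the nonconvex penalties that arise from hierarchical priors.

When examples of unknowns and their data are available, $\lambda$ can be learned by bilevel optimization. Often one has only $y$. Weissmann, Chada, Schillings and Tong \cite{WCST} observed that ensemble Kalman inversion (EKI) manufactures such examples as it runs. Its prediction step adds simulated noise to $G(u)$ for each particle $u$, and the result can be read as training data with ground truth $u$. We call this \emph{self-training}. It performs well in their experiments, including a nonlinear one. Their convergence theorem, however, concerns linear $G$ and a deterministic parameter schedule, and does not address the quality of the learned parameter. They name nonlinear forward maps and other regularizers as directions for further work.

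The difficulty is that self-training is circular. A reconstruction that has fitted the noise becomes the ground truth of its own test, and it may pass. The aim of this paper is to find out when this can happen. The answer is a threshold. With enough training samples, the training loss detects overfitting in every problem if the simulated noise is more than twice the true noise. With less than twice the true noise it can miss overfitting completely.

\subsection{Literature overview}

EKI was formulated in \cite{ILS} and combined with Tikhonov regularization in \cite{CST}. Its convergence for a fixed parameter has since been studied for nonlinear forward maps \cite{W22} and nonsmooth regularizers \cite{W26}. Bilevel learning from genuine training pairs is analysed in \cite{CSTW,CDMRV}. The upper-level loss that we use is taken from \cite{GM}.

Given a single observation, Morozov's principle \cite{Mor} chooses $\lambda$ so that the misfit equals the noise norm. Under white noise this norm is unknown and fluctuates strongly. For linear problems with quadratic penalties there are several remedies \cite{BM,JM,LW,TR}, and an iterated plug-in rule is studied in \cite{BJ}. For nonlinear problems or general convex penalties, the rates in \cite{BHK,NGW} use an a priori parameter. Balancing rules such as that of \cite{WH} need an explicit bound for the propagated noise.

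The closest work is in statistics. Adding a parametric bootstrap estimate of optimism to the misfit is Efron's covariance penalty \cite{Efr}. Minimal penalties for linear Gaussian models were found in \cite{BiM}, and resampling penalties are analysed in \cite{Arl}. Koltchinskii \cite{Kol} selects among nested classes by data-dependent local complexities, for bounded losses and with a weight for each class. Our quantity $W_s$ below is an offset complexity in the sense of \cite{LRS}. Wainwright \cite{Wai} bounds the optimism of one estimator by refitting it on rescaled synthetic noise. His analysis requires a firmly nonexpansive estimator, such as a convex projection, and a noise scale adjusted to a bound on the unknown error. Finally, our estimate of $\|\eta\|$ defines a confidence set of the kind used in universal inference \cite{WRB}.

\subsection{Contributions of this work}

We assume that $\eta$ is dominated by $N(0,\Gamma)$ in convex order and that all optimization problems are solved globally. No smoothness, convexity or source condition is imposed on $G$ or $S$. The training data use $m$ antithetic pairs of perturbations, inflated by a factor $s$.

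\begin{itemize}
\item If $s>2(1+m^{-1/2})$, the training loss bounds the overfitting of every $u\in X$ simultaneously (Theorem~\ref{thm:main}). The constants depend only on $s$ and $m$. There is no factor for the dimension or for the number of candidates. In particular, the bound holds along an EKI run with any feedback rule.
\item In the same range, we obtain a parameter choice whose error is bounded by the best supervised loss at any inflation $s'>s$, up to a constant factor and a confidence term (Theorem~\ref{thm:oracle}).
\item Both results fail for $s<2$, and the second fails for $s'<s$ (Theorem~\ref{thm:sharp}). For this rule, the price of having no training data is therefore exactly a factor two in the noise level.
\item The regularizer itself can be learned from an arbitrary family, such as a family of prior covariances. In terms of the supervised loss, the resulting bound is as good as that of any hierarchical prior, up to constants and a further doubling of the noise (Theorem~\ref{thm:family} and Corollary~\ref{cor:family}).
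\end{itemize}

Section~\ref{sec:train} introduces the training loss and states the uniform bound. Section~\ref{sec:adapt} contains the adaptive strategies and the counterexamples. Section~\ref{sec:ex} treats a linear and a nonlinear example, and Section~\ref{sec:conc} concludes. The uniform bound is proved in the Appendix.

\section{Training on perturbed predictions}\label{sec:train}

\subsection{Ensemble Kalman inversion and bilevel learning}

Let $X=\R^{d_u}$ and $S(u)=\frac12u^\top C_0^{-1}u$ for the moment. Tikhonov EKI updates its particles by
\[
u^{(j)}_{n+1}=u^{(j)}_n+B^{up}_n\big(B^{pp}_n+\Sigma_n\big)^{-1}
\begin{pmatrix}y-y^{(j)}_{n+1}\\-u^{(j)}_n\end{pmatrix},
\qquad y^{(j)}_{n+1}=G(u^{(j)}_n)+\zeta^{(j)}_{n+1}.
\]
Here $\zeta^{(j)}_{n+1}\sim N(0,\Gamma)$ and $\Sigma_n=\operatorname{diag}(\Gamma,\lambda_n^{-1}C_0)$. The matrices $B^{up}_n,B^{pp}_n$ are sample covariances of $u$ and $(G(u),u)$. Algorithm~1 of \cite{WCST} updates $\lambda_n$ by a gradient step on the distance between $u^{(j)}_n$ and the Tikhonov solution for the data $y^{(j)}_{n+1}$, with $G$ linearized.

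We keep the training data but do not linearize. We also measure the training error by the Tikhonov functional, for the following reason.

\begin{remark}
No rule can match the best parameter in the Euclidean norm, even for linear problems. Take $G(u)=u_1$ on $\R^2$, $\eta\sim N(0,1)$ and $S(u)=\frac12u_1^2+\frac12(u_2-Mu_1)^2$. Then $u_\lambda=(1,M)y/(1+\lambda)$. The truths $(M,M^2/2)$ and $(M,M^2/4)$ are recovered with error $O(M)$ by $\lambda=1$ and $\lambda=3$ respectively. Yet they produce the same data and are $M^2/4$ apart.
\end{remark}

\subsection{The training loss}

From now on $X$, $G$ and $S\ge0$ are arbitrary. For a ground truth $u$ and a noise vector $z$, define the optimality gap
\begin{align*}
\Delta_\lambda(u;z)&=\cI_\lambda(u;G(u)+z)-\inf_{w\in X}\cI_\lambda(w;G(u)+z)\\
&=\sup_{w\in X}\Big\{\ip{z}{G(w)-G(u)}-\tfrac12\|G(w)-G(u)\|^2+\lambda\big(S(u)-S(w)\big)\Big\}.
\end{align*}
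It vanishes exactly when $u$ is a Tikhonov solution for its own noisy data. For linear $G$ and quadratic $S$, it is half the squared reconstruction error in the norm given by the Hessian of $\cI_\lambda$.

Let $\xi\sim N(0,\Gamma)$. Draw $\zeta_1,\dots,\zeta_m$ from $N(0,\Gamma)$, independently of each other and of $\eta$. Put $\zeta_{m+j}=-\zeta_j$ and $J=2m$. For an inflation factor $s>0$, define
\[
L_s(\lambda;u)=\E\,\Delta_\lambda(u;s\xi),\qquad
\hL(\lambda;u)=\frac1J\sum_{j=1}^J\Delta_\lambda(u;s\zeta_j).
\]
We call $L_s(\lambda;\ud)$ the \emph{supervised loss}, since it needs the truth. The \emph{training loss} $\hL(\lambda;u)$ needs only $J$ Tikhonov solves. Its constrained counterpart is
\begin{equation}\label{eq:W}
\hW(u)=\frac1J\sum_{j=1}^J\ \sup_{w:\,S(w)\le S(u)}\Big\{s\ip{\zeta_j}{G(w)-G(u)}-\tfrac12\|G(w)-G(u)\|^2\Big\},
\end{equation}
and we write $W_s(u)=\E\,\hW(u)$. For all $\lambda$ and $u$,
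\begin{equation}\label{eq:WL}
0\le\hW(u)\le\hL(\lambda;u),\qquad W_s(u)\le L_s(\lambda;u).
\end{equation}
We also allow $m=\infty$, in which case averages over $j$ mean expectations.

\subsection{Uniform control of overfitting}

\begin{assumption}\label{ass}
For every convex $f:\R^K\to\R$ we have $\E f(\eta)\le\E f(\xi)$.
\end{assumption}

By Jensen's inequality this holds if $\eta\sim N(0,\Gamma_0)$ with $\Gamma_0\preceq\Gamma$. Thus $\Gamma$ need only be an upper bound for the noise covariance. We use the abbreviations
\begin{gather*}
h(w)=G(w)-G(\ud),\qquad D(w)=S(w)-S(\ud),\\
e(w)=\|y-G(w)\|^2-\|\eta\|^2=\|h(w)\|^2-2\ip{\eta}{h(w)}.
\end{gather*}
A point $w$ overfits when $e(w)<0$.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold and let $s>2(1+m^{-1/2})$. There are $q\in(0,1)$ and $C>0$, depending only on $s$ and $m$, with the following property. For every $\tau\ge0$, with probability at least $1-Ce^{-\tau/C}$,
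\begin{align}
2\ip{\eta}{h(w)}&\le q\big(\|h(w)\|^2+\hW(w)+\tau\big),\label{eq:K1}\\
2\ip{\eta}{h(w)}&\le q\big(\|h(w)\|^2+\|h(u)\|^2+\hW(u)+\tau\big)\label{eq:K2}
\end{align}
for all $w\in X$ and all $u\in X$ with $S(u)\ge S(w)$.
\end{thm}

\begin{proof}
See the Appendix.
\end{proof}

On this event, \eqref{eq:K1} gives
\begin{equation}\label{eq:cert}
e(u)+\hW(u)+\tau\ \ge\ (1-q)\big(\|h(u)\|^2+\hW(u)+\tau\big)\qquad\text{for all }u\in X.
\end{equation}
By \eqref{eq:WL}, the computable number $\|y-G(u)\|^2+\hL(\lambda;u)+\tau$ therefore exceeds the realized noise energy $\|\eta\|^2$, for all $u$ and $\lambda$ at once. The pair $(u,\lambda)$ may depend on $y$ and on the $\zeta_j$ in any way. For example, it may be any particle and parameter of an adaptive EKI run that reuses the same perturbations.

The factor two has a geometric explanation. Two unrelated fits to the noise may be orthogonal as seen from $G(\ud)$. Their squared distance from each other is then twice their squared distance from $G(\ud)$. Once one of them is taken as the truth, the noise must be doubled to reach the other. Note also that if $G(X)$ is a linear space of dimension $k$ and $S$ is constant, then $W_2=2k$. At the threshold, misfit plus training loss is thus Mallows' criterion.

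\section{Adapting the regularization}\label{sec:adapt}

We will bound training losses from above by the following lemma.

\begin{lemma}\label{lem:conc}
Let Assumption~\ref{ass} hold, and let $0<a<b\le1$, $\lambda\ge0$ and $\ud\in Y\subset X$. Put
\[
F_c(z)=\sup_{w\in Y}\Big\{s\ip{z}{h(w)}-\frac c2\|h(w)\|^2-\lambda D(w)\Big\},\qquad \kappa=\frac{b-a}{s^2}.
\]
Then each of $F_b(\eta)$ and $\frac1J\sum_jF_b(\zeta_j)$ exceeds $\E F_a(\xi)+\tau$ with probability at most $e^{-\kappa\tau}$.
\end{lemma}

\begin{proof}
The Gaussian infimum convolution inequality \cite{BG} states that
\[
\E\exp\Big(\inf_z\big\{f(z)+\tfrac12\|\xi-z\|^2\big\}\Big)\le\exp\big(\E f(\xi)\big)
\]
for measurable $f\ge0$. Take $f=\kappa F_a$. Exchanging the infimum with the supremum shows that the infimum is at least $\kappa F_b(\xi)$. Hence $\E e^{\kappa F_b(\xi)}\le e^{\kappa\E F_a(\xi)}$. Since $e^{\kappa F_b}$ is convex, the same bound holds with $\eta$ in place of $\xi$. By Jensen's inequality it also holds for the average over $j$. Now apply Markov's inequality.
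\end{proof}

\subsection{Learning the parameter}

Fix a grid $\Lambda=\{2^i\lambda_0:0\le i\le N\}$ of any length, and assume that \eqref{eq:tik} has a minimizer for each $\lambda\in\Lambda$. The algorithm uses the training loss to estimate the noise energy, and then applies Morozov's principle.

\begin{algorithm}[H]
\caption{Self-trained choice of the regularization parameter}\label{alg:1}
\begin{algorithmic}[1]
\State \textbf{Input} $y$, $\Lambda$, $s$, $m$, $\tau$; draw $\zeta_1,\dots,\zeta_J$
\For{$\lambda\in\Lambda$}
\State compute a minimizer $u_\lambda$ of $\cI_\lambda(\cdot\,;y)$
\State form the training data $G(u_\lambda)+s\zeta_j$ and compute $\hL(\lambda;u_\lambda)$
\EndFor
\State set $\hat\delta^2=\min_{\lambda\in\Lambda}\big\{\|y-G(u_\lambda)\|^2+\hL(\lambda;u_\lambda)\big\}+\tau$
\State \textbf{return} $\hat\lambda=\max\{\lambda\in\Lambda:\|y-G(u_\lambda)\|\le\hat\delta\}$ and $\hat u=u_{\hat\lambda}$
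\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:oracle}
Let Assumption~\ref{ass} hold and let $2(1+m^{-1/2})<s<s'$. There is $C=C(s,s',m)$ such that, with probability at least $1-Ce^{-\tau/C}$, the output of Algorithm~\ref{alg:1} satisfies, for all $\lambda\in\Lambda$,
\begin{multline}\label{eq:oracle}
\|G(\hat u)-G(\ud)\|^2+\lambda\,|S(\hat u)-S(\ud)|+\frac{\lambda}{\hat\lambda}\,\Delta_{\hat\lambda}(\ud;\eta)\\
\le C\Big(L_{s'}\big(\tfrac{s'}{s}\lambda;\ud\big)+\tau\Big).
\end{multline}
\end{thm}

Dividing by $\lambda$ and minimizing over $\lambda$, we see that $\hat\lambda$ solves the supervised bilevel problem with upper-level loss $\Delta_\lambda/\lambda$, up to a constant, the term $\tau/\lambda$ and the inflation $s'$. Two training samples suffice if $s>4$.

\begin{proof}
We write $\lesssim$ for inequalities up to constants depending on $s,s',m$. In Lemma~\ref{lem:conc} take $Y=X$, $a=s/s'$ and $b=(1+a)/2$, and set
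\[
P(\lambda)=\E F_a(\xi)=a\,L_{s'}(\lambda/a;\ud).
\]
Keeping a single $w$ in the supremum gives
\begin{equation}\label{eq:Plow}
P(\lambda)\ge-\tfrac a2\|h(w)\|^2-\lambda D(w)\qquad\text{for all }w\in X.
\end{equation}
Let $\lambda_*$ minimize $P$ over $\Lambda$, and put $P_*=P(\lambda_*)$. We work on the event of Theorem~\ref{thm:main}, intersected with the event that both quantities in Lemma~\ref{lem:conc}, for $\lambda=\lambda_*$, are at most $P_*+\tau$. Put $\cE=\hat\delta^2-\|\eta\|^2$.

\emph{Step 1: $\cE\lesssim P_*+\tau$.}
Write $v=u_{\lambda_*}$ and $Q=\frac a2\|h(v)\|^2+\lambda_*D(v)+P_*$. By \eqref{eq:Plow}, $Q\ge0$. The inequalities $\cI_{\lambda_*}(v;y)\le\cI_{\lambda_*}(\ud;y)$ and $F_b(\eta)\le P_*+\tau$ give
\[
\frac{1-a}2\|h(v)\|^2+Q-P_*\le\ip{\eta}{h(v)}\le\frac1s\Big(\tau+Q+\frac{b-a}2\|h(v)\|^2\Big).
\]
Since $s>2$ and $b<1$, we obtain $\frac{1-a}4\|h(v)\|^2+\frac12Q\le P_*+\tau$. Hence
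\[
\|h(v)\|^2+\lambda_*|D(v)|\lesssim P_*+\tau .
\]
Next use $\sum_j\zeta_j=0$ and $\|x-x'\|^2\ge b\|x\|^2-\frac b{1-b}\|x'\|^2$ to get
\[
\hL(\lambda_*;v)\le\frac1J\sum_jF_b(\zeta_j)+\frac{b}{2(1-b)}\|h(v)\|^2+\lambda_*D(v)\lesssim P_*+\tau .
\]
Minimality of $v$ also gives $e(v)\le-2\lambda_*D(v)$. The claim follows from $\cE\le e(v)+\hL(\lambda_*;v)+\tau$.

\emph{Step 2: the prediction error.}
Let $\mu$ attain the minimum in the definition of $\hat\delta$. By \eqref{eq:WL} and \eqref{eq:cert},
\[
\cE\ge(1-q)\big(\|h(u_\mu)\|^2+\hW(u_\mu)+\tau\big)\ge0 .
\]
For $\lambda>\mu$, adding the two minimality inequalities shows that $S(u_\lambda)\le S(u_\mu)$. So \eqref{eq:K2}, with $u=u_\mu$, yields
\begin{equation}\label{eq:coerc}
e(u_\lambda)\ge(1-q)\|h(u_\lambda)\|^2-\frac{\cE}{1-q}\qquad\text{for }\lambda\in\Lambda,\ \lambda\ge\mu .
\end{equation}
By construction $\hat\lambda\ge\mu$ and $e(\hat u)\le\cE$. Therefore
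\begin{equation}\label{eq:pred}
\|h(\hat u)\|^2+|e(\hat u)|\lesssim\cE\lesssim P_*+\tau .
\end{equation}

\emph{Step 3: $\lambda\cE/\hat\lambda\lesssim P(\lambda)+\tau$ for all $\lambda\in\Lambda$.}
Let $C_1=2/(1-q)^2$. For $\lambda\le4C_1\hat\lambda$ the claim follows from Step 1. Otherwise $2\hat\lambda\in\Lambda$, and $w=u_{2\hat\lambda}$ satisfies $e(w)>\cE$ by maximality of $\hat\lambda$. Then \eqref{eq:coerc} gives $\|h(w)\|^2\le C_1e(w)$. Minimality of $w$ gives $-D(w)\ge e(w)/(4\hat\lambda)$. By \eqref{eq:Plow},
\[
P(\lambda)\ge e(w)\Big(\frac{\lambda}{4\hat\lambda}-\frac{C_1}2\Big)\ge\frac{\lambda\cE}{8\hat\lambda}.
\]

\emph{Step 4: conclusion.}
We have $0\le\Delta_{\hat\lambda}(\ud;\eta)=-\frac12e(\hat u)-\hat\lambda D(\hat u)$. With \eqref{eq:pred} and Step 3, this gives
\[
\lambda D(\hat u)\le\frac{\lambda}{2\hat\lambda}|e(\hat u)|\lesssim P(\lambda)+\tau .
\]
In the other direction, \eqref{eq:Plow} and \eqref{eq:pred} give $-\lambda D(\hat u)\lesssim P(\lambda)+\tau$. Inserting these bounds in the identity for $\Delta_{\hat\lambda}(\ud;\eta)$ controls the last term of \eqref{eq:oracle}.
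\end{proof}

\subsection{Sharpness of the factor two}

The counterexamples use the classical pulse position model, in which one has to locate a single spike.

\begin{thm}\label{thm:sharp}
Fix $s,s'>0$, a finite $m$ and $\tau\ge0$. Suppose that $s<2$ or $s'<s$. Then there is a sequence of problems with $\eta\sim N(0,\Gamma)$ for which the output of Algorithm~\ref{alg:1} satisfies
\[
\min_{\lambda\in\Lambda}L_{s'}\big(\tfrac{s'}s\lambda;\ud\big)\to0,\qquad
\|G(\hat u)-G(\ud)\|\to\infty\quad\text{in probability}.
\]
If $s<2$, then in addition $-e(u_{\lambda_0})\to\infty$ in probability. At the same time, with probability tending to one, all $J$ training reconstructions at $\lambda_0$ are exactly equal to their ground truth $u_{\lambda_0}$.
\end{thm}

Together with Theorem~\ref{thm:oracle}, this shows that the infimum of the values $s'$ attainable in \eqref{eq:oracle} is $2$. The last assertion shows that \eqref{eq:K1} fails for $s<2$. It also shows that the failure cannot be repaired by multiplying the training loss by a constant or by using another loss. Indeed, $\lambda_0$ minimizes every nonnegative upper-level loss that vanishes at exact reconstructions.

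\begin{proof}
Let $\Gamma=I$ on $\R^{n+1}$, with basis $\mathbf e_0,\dots,\mathbf e_n$. Put $\nu=\sqrt{2\log n}$ and $r=\gamma\nu$, with $\gamma$ chosen below. Take
\[
X=\{0,\dots,n\},\qquad S(0)=0,\qquad S(k)=1,\quad G(k)=r\mathbf e_k\quad(k\ge1).
\]
Let $\lambda_0=1$ and $2^N\ge n$, and let $n\to\infty$. The maximum of $n$ independent standard normal variables has mean at most $\nu$ and equals $(1+o(1))\nu$ in probability. Statements about $\eta$ and $\zeta_j$ below hold with probability tending to one.

\emph{Case $s<2$.}
Choose $s<\gamma<2$, $G(0)=0$ and $\ud=0$. Let $k_*$ maximize $\eta_k$ over $k\ge1$. Then
\[
-e(k_*)=2r\eta_{k_*}-r^2=(2\gamma-\gamma^2+o(1))\nu^2\to\infty,
\]
so $u_{\lambda_0}=k_*$. Consider the $j$th training problem at $\lambda_0$. The gain from replacing $k_*$ by another $k\ge1$ is
\[
sr(\zeta_{j,k}-\zeta_{j,k_*})-r^2\le(s\gamma-\gamma^2+o(1))\nu^2<0,
\]
because $k_*$ is independent of $\zeta_j$. The gain from replacing it by $0$ is $-sr\zeta_{j,k_*}-r^2/2+1<0$. So all training reconstructions equal $k_*$, and $\hL(\lambda_0;k_*)=0$.

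It follows that $\hat\delta<\|\eta\|=\|y-G(0)\|$. Hence $\hat u\ne0$, and the prediction error is $r\to\infty$. On the other hand, for $\lambda=2^N$ the supervised loss is at most $s'\,\E(r\max_k\xi_k-n/s)_+$, which tends to zero.

\emph{Case $s\ge2$ and $s'<s$.}
Choose $\max(1,s')<\gamma<s$, $G(0)=r\mathbf e_1+\sqrt\nu\,\mathbf e_0$ and $\ud=1$. At $\lambda=1$ the supervised loss is at most
\[
s'r\,\E\Big(\max_{k\ge2}\xi_k-\xi_1-\frac{r}{s'}\Big)_++\E\Big(s'\sqrt\nu\,\xi_0-\frac\nu2+1\Big)_+ .
\]
The second term tends to zero. So does the first, by Gaussian concentration, since $r/s'-\nu$ is a positive multiple of $\nu$.

Because $\gamma>1$, the point $1$ has the smallest misfit among $k\ge1$. Thus $u_\lambda\in\{0,1\}$ for all $\lambda$. We have $e(1)=0$ and $e(0)=\nu-2\sqrt\nu\,\eta_0\le2\nu$, so $u_{2^N}=0$. Moreover,
\[
\hL(\lambda;1)\ge\hW(1)\ge(s\gamma-\gamma^2+o(1))\nu^2>2\nu .
\]
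Therefore $\hat\delta\ge\|y-G(0)\|$. The algorithm returns $\hat u=0$, with prediction error $\sqrt\nu\to\infty$.
\end{proof}

\subsection{Learning the regularizer}

Theorem~\ref{thm:main} uses $S$ only to order the points of $X$. This freedom allows us to learn more than a scalar. We first give a constrained version of the algorithm.

\begin{algorithm}[H]
\caption{Self-trained residual method}\label{alg:2}
\begin{algorithmic}[1]
\State \textbf{Input} $y$, $s$, $m$, $\tau$; draw $\zeta_1,\dots,\zeta_J$
\State set $\hat\delta^2=\inf_{u\in X}\big\{\|y-G(u)\|^2+\hW(u)\big\}+\tau$
\State \textbf{return} a minimizer $\hat u$ of $S$ subject to $\|y-G(u)\|\le\hat\delta$
\end{algorithmic}
\end{algorithm}

For any regularizer $R:X\to[0,\infty)$, let $L^R_s(u)$ and $W^R_s(u)$ denote $L_s(1;u)$ and $W_s(u)$ computed with $R$ in place of $S$.

\begin{thm}\label{thm:family}
Let Assumption~\ref{ass} hold, and let $2(1+m^{-1/2})<s<s'$ and $s''>2s'$. There is $C=C(s,s',s'',m)$ such that, with probability at least $1-Ce^{-\tau/C}$, every output of Algorithm~\ref{alg:2} satisfies
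\begin{equation}\label{eq:resid}
S(\hat u)\le S(\ud),\qquad\|G(\hat u)-G(\ud)\|^2\le C\big(W_{s'}(\ud)+\tau\big).
\end{equation}
Moreover, with the infimum taken over all regularizers $R$,
\begin{equation}\label{eq:univ}
W_{s'}(\ud)\le C+\inf_R\ \sup_{u:\,S(u)\le S(\ud)}L^R_{s''}(u).
\end{equation}
\end{thm}

\begin{proof}
Let $Y=\{u:S(u)\le S(\ud)\}$. By \eqref{eq:cert}, $\hat\delta\ge\|\eta\|$. So $\ud$ is feasible, and $\hat u\in Y$. Taking $u=\ud$ in the definition of $\hat\delta$ gives $e(\hat u)\le\hW(\ud)+\tau$. Now \eqref{eq:K2}, with $w=\hat u$ and $u=\ud$, yields
\[
(1-q)\|h(\hat u)\|^2\le2\big(\hW(\ud)+\tau\big).
\]
Lemma~\ref{lem:conc}, with $\lambda=0$, $a=s/s'$ and $b=1$, shows that $\hW(\ud)\le W_{s'}(\ud)+\tau$ with the required probability. This proves \eqref{eq:resid}.

For \eqref{eq:univ}, apply Theorem~\ref{thm:main} with the regularizer $R$, $m=\infty$, covariance $s'^2\Gamma$, noise $s'\xi$ and inflation $s''/s'>2$. In the original norm, \eqref{eq:K1} implies that, with probability at least $1-Ce^{-t/C}$,
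\begin{equation}\label{eq:pop}
s'\ip{\xi}{h(w)}-\tfrac12\|h(w)\|^2\le\tfrac12\big(W^R_{s''}(w)+s'^2t\big)\qquad\text{for all }w\in X.
\end{equation}
Use $W^R_{s''}\le L^R_{s''}$, take the supremum over $w\in Y$, and integrate the tail bound.
\end{proof}

Now let $\mathcal R$ be any family of regularizers, for instance the penalties $\frac12u^\top C_0(\vartheta)^{-1}u$ of the covariance learning scheme in \cite{WCST}. The value of the supervised bilevel problem over $\mathcal R$ is
\[
\rho(u)=\inf_{R\in\mathcal R}L^R_{s''}(u).
\]

\begin{corollary}\label{cor:family}
Under the hypotheses of Theorem~\ref{thm:family}, run Algorithm~\ref{alg:2} with $S=\rho$. With probability at least $1-Ce^{-\tau/C}$, we have $\rho(\hat u)\le\rho(\ud)$ and the following bounds.
\begin{enumerate}
\item[(i)] Suppose that some regularizer $R_*$ and some nondecreasing $\varphi$ satisfy $L^{R_*}_{s''}\le\varphi\circ\rho$ on $X$. Then $\|h(\hat u)\|^2\le C(\varphi(\rho(\ud))+1+\tau)$.
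\item[(ii)] If $\mathcal R=\{\lambda R_i:\lambda>0,\ 1\le i\le M\}$, then $\|h(\hat u)\|^2\le C(\rho(\ud)+\log M+1+\tau)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from \eqref{eq:resid} and \eqref{eq:univ}. For (ii), note that $\min_iW^{R_i}_{s''}(w)\le\rho(w)$ by \eqref{eq:WL}. Apply \eqref{eq:pop} to $R_1,\dots,R_M$ with a union bound, and integrate as before.
\end{proof}

Every hierarchical MAP estimator over $\mathcal R$, with a hyperprior penalty $\pi$ bounded below, corresponds up to an additive constant to the single regularizer $R_*=\inf_{R\in\mathcal R}\{R+\pi(R)\}$. Part (i) says that self-training inherits the best guarantee of the form $\varphi\circ\rho$ that any such hyperprior offers. The algorithm uses neither $\pi$ nor $\varphi$.

\subsection{Comparison}

Algorithm~\ref{alg:1} needs $J+1$ Tikhonov solves for each grid point. Algorithm~\ref{alg:2} gives the exact inequality $S(\hat u)\le S(\ud)$ and allows general families, but it is much more expensive. Both differ from the gradient update in \cite{WCST}, whose dynamics we do not analyse.

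The bound \eqref{eq:cert} does not require $u$ to be a minimizer. It does require the training problems to be solved globally, or their gaps to be bounded from above. For nonconvex problems EKI alone does not guarantee this.

The threshold concerns criteria that add a loss on perturbed predictions to the misfit. We do not claim that it is a barrier for other uses of simulation. Validation on perturbed copies of $y$ \cite{OLT} needs little additional noise. It tests candidates one at a time, however, and does not give a bound that is uniform over $X$.

\section{Examples}\label{sec:ex}

\subsection{Linear example: convex regularizers}

Let $X$ be convex, $G=A$ linear, $S$ convex and $\eta\sim N(0,\Gamma)$, and assume that minimizers always exist. Define
\[
B(\lambda)=S(\ud)-S(u_\lambda)-\lambda^{-1}\ip{y-Au_\lambda}{A(\ud-u_\lambda)}.
\]
This is the Bregman distance between $\ud$ and $u_\lambda$. Expanding the square gives
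\[
\Delta_\lambda(\ud;\eta)=\lambda B(\lambda)+\tfrac12\|A(u_\lambda-\ud)\|^2 .
\]
For $t\ge1$, replacing $w$ by $u+(w-u)/t$ in the definition of the gap shows that
\begin{equation}\label{eq:scale}
\Delta_{t\lambda}(u;tz)\le t^2\Delta_\lambda(u;z).
\end{equation}
In particular $L_{2s}(2\lambda;\ud)\le4s^2L_1(\lambda/s;\ud)$. So Theorem~\ref{thm:oracle}, with $s'=2s$, gives with the same probability
\[
B(\hat\lambda)+\frac{\|A(\hat u-\ud)\|^2}{2\hat\lambda}
\le C\min_{\lambda\in s^{-1}\Lambda}\Big\{\E\Big[B(\lambda)+\frac{\|A(u_\lambda-\ud)\|^2}{2\lambda}\Big]+\frac\tau\lambda\Big\}.
\]
The right-hand side is the actual risk at the true noise level. By \eqref{eq:scale}, inflation can always be traded for a constant multiplier in this setting. The obstruction in Theorem~\ref{thm:sharp} is therefore a nonconvex effect.

\subsection{Nonlinear example: Darcy flow}

Let $\Omega\subset\R^d$ be a bounded smooth domain, and let $f$ be smooth and positive on $\overline\Omega$. Let $p_u$ solve
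\[
-\nabla\cdot(e^u\nabla p)=f\ \text{ in }\Omega,\qquad p=0\ \text{ on }\partial\Omega .
\]
We observe $G(u)=(p_u(x_i))_{i\le K}$ with $\Gamma=I$, at points with fill distance $O(K^{-1/d})$. Fix $r_0>0$ and an integer $\alpha_0>d/2+2$. For integers $\alpha\ge\alpha_0$, let $\mathcal B_\alpha$ be the ball of radius $r_0$ in $H^\alpha_0(\Omega)$. To learn the smoothness of the unknown, take
\[
X=\mathcal B_{\alpha_0},\qquad S(u)=\inf\{1/\alpha:u\in\mathcal B_\alpha\}.
\]

\begin{corollary}
Let Assumption~\ref{ass} hold and $s>2(1+m^{-1/2})$. Suppose that $\ud\in\mathcal B_\alpha$. Put $\epsilon=K^{-1/(2\alpha+2+d)}$ and let $\tau\le\epsilon^{-d}$. For large $K$, with probability at least $1-Ce^{-\tau/C}$, Algorithm~\ref{alg:2} satisfies
\[
\|p_{\hat u}-p_{\ud}\|_{L^2}\le c\,\epsilon^{\alpha+1},\qquad\|\hat u-\ud\|_{L^2}\le c\,\epsilon^{\alpha-1},
\]
where $c$ does not depend on $K$ or $\ud$.
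\end{corollary}

These are the rates obtained in \cite{NGW} for known $\alpha$. Here the algorithm is not given $\alpha$, although it is given $r_0$.

\begin{proof}
We use three known facts. First, for $u,u'\in\mathcal B_\alpha$, by \cite[Section 5]{NGW},
\[
\|p_u\|_{H^{\alpha+1}}\le c,\qquad\|u-u'\|_{L^2}\le c\|p_u-p_{u'}\|_{H^2}.
\]
Second, the sampling inequality \cite{ALT} gives
\[
\|v\|_{L^2}\le cK^{-(\alpha+1)/d}\|v\|_{H^{\alpha+1}}+cK^{-1/2}\|(v(x_i))_i\| .
\]
Third, a ball of $H^{\alpha+1}$ has metric entropy $O(t^{-d/(\alpha+1)})$ in the supremum norm \cite{GN}.

The set $\{S\le S(\ud)\}$ lies in $\mathcal B_\alpha$. Its image under $h$ therefore has metric entropy $H(t)\le c(\sqrt K/t)^{d/(\alpha+1)}$. Put $r^2=\epsilon^{-d}$, and write $h(w)=g+(h(w)-g)$ with $g$ in a minimal $r$-net. Then $\frac12\|h(w)\|^2\ge\frac14\|g\|^2-\frac12r^2$. A union bound over the net and Dudley's entropy bound \cite{GN} for the remainder give
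\[
W_{2s}(\ud)\le c\Big(H(r)+r^2+\int_0^r\sqrt{H(t)}\,dt\Big)\le cr^2 .
\]
By \eqref{eq:resid}, $\hat u\in\mathcal B_\alpha$ and $\|h(\hat u)\|^2\le c\epsilon^{-d}=cK\epsilon^{2\alpha+2}$. The sampling inequality gives the first bound. Interpolation between $L^2$ and $H^{\alpha+1}$ gives $\|p_{\hat u}-p_{\ud}\|_{H^2}\le c\epsilon^{\alpha-1}$, and the second bound follows.
\end{proof}

\section{Conclusion}\label{sec:conc}

Training data generated from a reconstruction can replace genuine training data for arbitrary forward maps and regularizers, provided that the training problems are solved globally and the simulated noise is more than doubled. Below that level, the training loss can vanish at a reconstruction that is arbitrarily wrong.

Three questions remain open. Our theorems do not cover the boundary cases $s=2$ and $s'=s$. We do not know whether the term $m^{-1/2}$ in the threshold is necessary. Finally, it would be useful to identify nonlinear problems for which EKI solves the training problems accurately enough to keep these guarantees.

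\appendix
\section{Proof of Theorem \ref{thm:main}}

After a linear change of variables we may assume $\Gamma=I$. Put $\theta=m^{-1/2}$. We use Gaussian concentration \cite{GN}: if $f$ is an $A$-Lipschitz function of a standard Gaussian vector, then $\E e^{\kappa(f-\E f)}\le e^{\kappa^2A^2/2}$ for all $\kappa\in\R$.

The main step splits a bounded set into a bounded number of pieces. On each piece, either the noise cannot be fitted, or every point is preceded by a set that fits the training noise and does not point away from it on average.

\begin{lemma}\label{lem:key}
Let $Y\subset X$ be finite, with $\|h(w)\|\le r$ on $Y$. Let $\ell\ge0$, $t>0$ and $\varepsilon>0$, and put $\ell'=\ell-t-(1+\theta+\varepsilon)r^2$. With probability at least $1-(4+3/\varepsilon)\exp(-t^2/(2s^2r^2))$, every $w\in Y$ satisfies at least one of the following:
\begin{enumerate}
\item[(a)] $s\ip{\eta}{h(w)}\le\ell+t$;
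\item[(b)] $\hW(w)\ge\ell'$, and $\hW(u)+\|h(u)\|^2\ge\ell'$ for all $u\in X$ with $S(u)\ge S(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $T\subset Y$ let $\omega(T)=s\,\E\max_{v\in T}\ip{\xi}{h(v)}$, with $\omega(\emptyset)=0$. Put $p=\exp(-t^2/(2s^2r^2))$.

\emph{Step 1: a deterministic partition.}
List $Y$ in order of nondecreasing $S$, and set $Y_1=Y$. If $\omega(Y_i)\le\ell$, stop. Otherwise let $T_i$ be the shortest initial segment of $Y_i$ with $\omega(T_i)>\ell$. Let $\pi_i(z)$ be the first maximizer of $\ip z\cdot$ over $h(T_i)$, and put $\beta_i=\E\pi_i(\xi)$. Define
\[
U_i=\{w\in Y_i\setminus T_i:\ip{\beta_i}{h(w)}\ge-\varepsilon r^2\},\qquad Y_{i+1}=Y_i\setminus(T_i\cup U_i).
\]
Suppose that the construction produces $T_1,\dots,T_n$. For $k>i$, the vector $\beta_k$ lies in the convex hull of $h(Y_{i+1})$, so $\ip{\beta_i}{\beta_k}<-\varepsilon r^2$. Hence
\[
0\le\Big\|\sum_{i=1}^n\beta_i\Big\|^2\le nr^2-n(n-1)\varepsilon r^2,
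\]
which gives $n\le1+1/\varepsilon$.

\emph{Step 2: the sets $T_i$ and $Y_{n+1}$.}
Split each $T_i$ into its last element and the rest. Together with $Y_{n+1}$, this gives $2n+1$ sets $T$, each with $\omega(T)\le\ell$. For nonempty $T$, the function $f(z)=s\max_{v\in T}\ip z{h(v)}$ is convex and $sr$-Lipschitz. By Assumption~\ref{ass} and Gaussian concentration,
\[
\E e^{\kappa f(\eta)}\le e^{\kappa\ell+\kappa^2s^2r^2/2}\qquad(\kappa>0).
\]
So (a) holds on all of $T$, except with probability $p$.

\emph{Step 3: the sets $U_i$.}
Define
\[
Z_i=\inf_{\|x\|\le r}\ \frac1J\sum_{j=1}^J\max_{v\in T_i}\big\{s\ip{\zeta_j}{h(v)}+\ip{x}{h(v)-\beta_i}\big\}.
\]
Choosing $h(v)=\pi_i(\zeta_j)$ in the $j$th term gives
\[
Z_i\ge\frac sJ\sum_j\ip{\zeta_j}{\pi_i(\zeta_j)}-r\,\Big\|\frac1J\sum_j\pi_i(\zeta_j)-\beta_i\Big\| .
\]
The last average is a mean of $m$ independent vectors $\frac12(\pi_i(\zeta_j)+\pi_i(-\zeta_j))$. Each has expectation $\beta_i$ and norm at most $r$. Therefore
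\[
\E Z_i\ge\omega(T_i)-\theta r^2>\ell-\theta r^2 .
\]
As a function of $(\zeta_1,\dots,\zeta_m)$, $Z_i$ is $sr$-Lipschitz. Hence $Z_i\ge\ell-\theta r^2-t$, except with probability $p$. For $m=\infty$ this bound is deterministic.

Let $w\in U_i$. Every $v\in T_i$ has $S(v)\le S(w)$, so it is admissible in the supremum defining $\hW(w)$. Using $\sum_j\zeta_j=0$ and $-\frac12\|h(v)-h(w)\|^2\ge\ip{h(w)}{h(v)}-r^2$, we find
\[
\hW(w)\ge Z_i+\ip{h(w)}{\beta_i}-r^2\ge Z_i-(1+\varepsilon)r^2\ge\ell'.
\]
If $S(u)\ge S(w)$, then $T_i$ is also admissible for $\hW(u)$. Using $\frac12\|h(v)-h(u)\|^2\le r^2+\|h(u)\|^2$ and taking $x=0$ in the definition of $Z_i$, we find
\[
\hW(u)+\|h(u)\|^2\ge Z_i-r^2\ge\ell'.
\]
So (b) holds on $U_i$. In total we have excluded $3n+1\le4+3/\varepsilon$ events, each of probability at most $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $\varepsilon\in(0,\frac12]$ so that $q=2(1+\theta+15\varepsilon)/s<1$. We may assume $\tau\ge11$, since otherwise the claim is empty for large $C$.

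\emph{Step 1: finite sets.}
Let $X_0\subset X$ be finite. For all integers $k\ge1$ and $\ell\ge0$, apply Lemma~\ref{lem:key} with
\[
Y=\{w\in X_0:\|h(w)\|^2\le k\},\qquad r^2=k,\qquad t=\varepsilon(k+\ell+\tau).
\]
Since $t^2/r^2\ge\varepsilon^2(k+\ell+\tau)$, the failure probabilities sum to at most $Ce^{-\tau/C}$, where $C$ does not depend on $X_0$. We work on the event that none of these applications fails.

Fix $w\in X_0$. Let $V$ denote either $\hW(w)$, or $\hW(u)+\|h(u)\|^2$ for some $u\in X$ with $S(u)\ge S(w)$. Put $k=\lfloor\|h(w)\|^2\rfloor+1$, and let $\ell$ be the smallest integer with
\[
(1-\varepsilon)\ell>V+(1+\theta+2\varepsilon)k+\varepsilon\tau .
\]
This inequality says that $\ell'>V$, so alternative (b) fails. Hence (a) holds. Using $\frac{1+\varepsilon}{1-\varepsilon}\le1+4\varepsilon$ and $\theta\le1$, we obtain
\begin{align*}
s\ip{\eta}{h(w)}&\le(1+\varepsilon)\ell+\varepsilon(k+\tau)\\
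&\le(1+4\varepsilon)V+(1+\theta+15\varepsilon)\|h(w)\|^2+4\varepsilon\tau+11\\
&\le\frac{qs}2\big(V+\|h(w)\|^2+\tau\big).
\end{align*}
This is \eqref{eq:K1} and \eqref{eq:K2} for $w\in X_0$.

\emph{Step 2: general sets.}
Consider the open balls $O\subset\R^K$ with rational centre and radius that meet $G(X)$. For each, choose a sequence in $G^{-1}(O)$ along which $S$ tends to its infimum over $G^{-1}(O)$, including a minimizer if there is one. Let $X_\infty$ be the countable set of all chosen points. For every $w\in X$ there are then $w_n\in X_\infty$ with $G(w_n)\to G(w)$ and $S(w_n)\le S(w)$.

Exhaust $X_\infty$ by an increasing sequence of finite sets. With probability at least $1-Ce^{-\tau/C}$, infinitely many of the corresponding events from Step 1 occur. In that case \eqref{eq:K1} and \eqref{eq:K2} hold for all points of $X_\infty$. Passing to the limit along $w_n$ gives \eqref{eq:K2} for every $w$. For \eqref{eq:K1}, let $M_w=G(\{v:S(v)\le S(w)\})$ and note that
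\[
\hW(w_n)\le\frac1{2J}\sum_j\Big(\|s\zeta_j\|^2-\operatorname{dist}\big(G(w_n)+s\zeta_j,M_w\big)^2\Big)\longrightarrow\hW(w).
\]
For $m=\infty$ the limit follows by dominated convergence. Thus \eqref{eq:K1} also passes to the limit.
\end{proof}

\end{document}
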